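# An optimal adaptive algorithm for nonparametric active classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider active binary classification with $n$ labels, when the regression function is $\alpha$-Hölder and satisfies a margin condition with exponent $\beta$. The known upper bounds exceed the known lower bounds by at least a power of $\log n$, and part of this loss comes from sharing the labels among guesses of $\alpha$. We prove that adaptation costs only a constant factor. We determine the exact order of the minimax excess risk, with and without the strong density assumption, and attain it with a single algorithm that has no tuning parameter.

## 1 Introduction

This paper is about *nonparametric active classification*. A learner requests $n$ noisy labels at points of its choice in the $d$-dimensional unit cube, and then outputs a classifier. Two unknown exponents govern the difficulty of the task. One is the smoothness $\alpha$ of the regression function. The other is the margin exponent $\beta$, which limits the mass of the points whose label is nearly a fair coin.

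The passive version of this problem is well understood. Under a strong density assumption (SD) on the marginal, the minimax excess risk is of order $n^{-\alpha(1+\beta)/(2\alpha+d)}$ when $\alpha\beta\le d$ (Audibert & Tsybakov, 2007). One can adapt to $\alpha$ and $\beta$ by aggregation (Lecué, 2007), because one sample trains all the candidate classifiers.

Castro & Nowak (2008) obtained minimax rates for active learning of smooth decision boundaries, up to logarithms. For smooth regression functions, Minsker (2012) proved a lower bound and gave a strategy that adapts under an additional self-similarity condition. Locatelli, Carpentier & Kpotufe (2017) removed that condition and treated arbitrary marginals. They also confirmed, for $\beta=1$, a change of rate at $\alpha=1$ that Minsker had conjectured. Later work considered other margin conditions and other estimators, again up to logarithms (Kpotufe et al., 2022; Zhu & Nowak, 2022). Table 1 collects the bounds, in terms of
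$$\gamma(D)=\frac{\alpha(1+\beta)}{2\alpha+D}.$$

| Regime | Lower bound | Upper bound, up to $\mathrm{polylog}(n)$ |
|---|---|---|
| Any marginal | $n^{-\gamma(d)}$ | $n^{-\gamma(d)}$ |
| SD, $\alpha\le1$ | $n^{-\gamma(d-\alpha\beta)}$ | $n^{-\gamma(d-\alpha\beta)}$ |
| SD, $\alpha>1$, $\beta=1$ | $n^{-\gamma(d-1)}$ | $n^{-\gamma(d-1)}$ |
| SD, $\alpha>1$, $\beta\ne1$ | $n^{-\gamma(d-\alpha\beta)}$ if $\alpha\beta\le d$ | $n^{-\gamma(d-\beta)}$ |

*Table 1: Earlier bounds. Under SD we assume $\min(\alpha,1)\beta\le d$, here and below.*

These bounds leave open whether an active learner must pay for not knowing $\alpha$. An error of $1/\log n$ in $\alpha$ already changes the rate by a constant factor, so at least of order $\log n$ guesses have to be considered. Each guess asks for its own queries, and dividing the budget among them loses a logarithm. In neighbouring sequential problems such losses are unavoidable. Fixed budget best arm identification pays a logarithmic factor of the budget for adaptation (Carpentier & Locatelli, 2016), and continuum-armed bandits pay a polynomial factor in regret (Locatelli & Carpentier, 2018).

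We show that active classification pays no such price. Table 2 gives the minimax risk up to constants, and one algorithm attains every row. A logarithm remains only on the curve $\alpha\beta=1<\alpha$, where it is needed even if all the parameters are known.

| Regime | Minimax risk, attained adaptively |
|---|---|
| Any marginal | $n^{-\gamma(d)}$ |
| SD, $\alpha\le1$ or $\alpha\beta<1$ | $n^{-\gamma(d-\alpha\beta)}$ |
| SD, $\alpha>1$, $\alpha\beta=1$ | $(n/\log n)^{-\gamma(d-1)}$ |
| SD, $\alpha>1$, $1/\alpha<\beta\le1$ | $n^{-\gamma(d-1)}$ |
| SD, $\alpha>1$, $\beta>1$ | $n^{-\gamma(d-\beta)}$ |

*Table 2: The results of this paper.*

Section 2 presents the setting, the lower bound and the main algorithm. Section 3 treats decision boundaries of dimension zero, which completes Table 2, and low-dimensional marginals. All proofs are in Appendix A.

## 2 The active classification problem

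### 2.1 Problem formulation

**Learning setting.** Let $\mathcal X=[0,1)^d$. A problem is a pair $(P,f)$, where $P$ is a probability measure on $\mathcal X$ and $f:\mathcal X\to[-1,1]$. In each of $n$ rounds the learner picks any $x\in\mathcal X$, based on the past, and receives an independent label in $\{-1,1\}$ with mean $f(x)$. This is the query model of Locatelli et al. (2017). The learner knows $n$ and $P$. Knowing $P$ is the usual idealization of an unlimited supply of unlabeled data.

**Objective.** The learner outputs $\hat g:\mathcal X\to\{-1,1\}$ and suffers the excess risk
$$\mathcal E(\hat g)=\int|f|\,\mathbf 1\{\hat g\ne\operatorname{sign}f\}\,dP,$$
where $\operatorname{sign}0=1$. Note that $\mathcal E(g')-\mathcal E(g)=\frac12\int f\,(g-g')\,dP$.

**Assumptions.** Let $G_l$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-l}$, which we call cells of depth $l$. Let $\alpha,\beta>0$.

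- **(H)** The partial derivatives of $f$ up to order $k=\lceil\alpha\rceil-1$ are bounded by $L$. Those of order $k$ are $(\alpha-k)$-Hölder with constant $L$.
- **(M)** $P(|f|\le s)\le c_0s^\beta$ for all $s>0$.
- **(SD)** For all $l$, every $Q\in G_l$ with $P(Q)>0$ has $P(Q)\ge c_12^{-ld}$.

We write $\mathcal P(\alpha,\beta)$ for the problems satisfying (H) and (M), and $\mathcal P_{SD}(\alpha,\beta)$ for those that also satisfy (SD).

**Problem complexity.** A cell $Q\in G_l$ is *ambiguous* if $P(Q)>0$ and $\inf_Q|f|\le2^{-l\alpha}$. Let $N_l$ be the number of ambiguous cells of depth $l$. For $D\ge0$ and $p\in\{0,1\}$, a problem has *complexity $(D,p)$*, with constant $H$, if
$$N_l\le H(1+l)^p\,2^{lD}\qquad\text{for all }l\ge0.$$
Thus $D$ is a box dimension of the region where the label is hard to decide. Every problem has complexity $(d,0)$. We set
$$\varepsilon_n(D,p)=\Big(\frac{(\log n)^p}{n}\Big)^{\gamma(D)},\qquad \kappa=\min\{\alpha\beta,\max(1,\beta)\},\qquad p^*=\mathbf 1\{\alpha\beta=1<\alpha\}.$$
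The last four rows of Table 2 all read $\varepsilon_n(d-\kappa,p^*)$. The condition $\min(\alpha,1)\beta\le d$ is equivalent to $\kappa\le d$. When it fails, the three assumptions keep $|f|$ away from zero on the support of $P$, and the problem is one of bounded noise.

### 2.2 A lower bound

The following bound applies even to a learner that is told all the parameters.

**Theorem 1.** *Let $\alpha,\beta,L>0$. Let $c_0$ be large enough and $c_1$ small enough, depending on $(d,\alpha,\beta,L)$. There is $c>0$ such that, for all large $n$, every learner satisfies*
$$\sup_{\mathcal P(\alpha,\beta)}\mathbb E\,\mathcal E(\hat g)\ge c\,\varepsilon_n(d,0),$$
*and, if $\kappa\le d$,*
$$\sup_{\mathcal P_{SD}(\alpha,\beta)}\mathbb E\,\mathcal E(\hat g)\ge c\,\varepsilon_n(d-\kappa,p^*).$$

The rates that already appear as lower bounds in Table 1 are due to Minsker (2012) and Locatelli et al. (2017). We prove all the cases together, so that they hold in one model.

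### 2.3 Algorithm GPC and its upper bound

The algorithm GPC (Grow, Probe, Complete) attaches a tree of cells to each guess of $\alpha$. It can afford to build only one of these trees in full. However, what a tree would do at a point $x$ depends only on the cells that contain $x$. So the cost and the relative risk of every tree can be estimated from a few random branches, before any tree is finished.

Set
$$b=(\log n)^{3/4},\qquad n_0=ne^{-9b},\qquad n_1=\frac{n}{4\log^2n},\qquad m=\lceil e^{8b}\rceil.$$
The factor $e^b$ grows faster than every power of $\log n$ and slower than every power of $n$.

**Fits.** A *$k$-fit* on a cell cuts it into $k^d$ equal cubes and queries their centres, called nodes, equally often. It then interpolates the average labels by a polynomial of degree less than $k$ in each variable.

**The tree of a guess $a>0$.** A cell $Q\in G_l$ has precision $t_Q=2^{-la}$. Its estimate $\hat f_Q$ is an $\lceil a\rceil$-fit with $\lceil t_Q^{-2}\rceil$ labels per node. For the root we set $\hat f_Q=0$. *Splitting* $Q$ means fitting its $2^d$ children, which takes
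$$c_Q=2^d\lceil a\rceil^d\big\lceil4^{(l+1)a}\big\rceil$$
labels. The cell is *splittable* if $c_Q\le n_0$. Given a measure $\nu\le P$, define
$$\hat r_Q=t_Q\int_Qe^{-|\hat f_Q|/t_Q}\,d\nu,\qquad B_Q=\frac{\hat r_Q}{c_Q}.\tag{1}$$
The index $B_Q$ compares the risk that seems to remain in $Q$ with the price of refining $Q$.

To *grow a partition to level* $\lambda\ge0$ is to split splittable cells with $B_Q>\lambda$ until none is left. The cost is the sum of $c_Q$ over the cells split. The resulting classifier is $\operatorname{sign}\hat f_Q$ on each final cell, or leaf, $Q$.

Lowering $\lambda$ only adds splits. Always splitting the splittable leaf of largest index therefore passes through the partitions of all levels in turn. In this way one finds the smallest level affordable with a given budget, without exceeding that budget.

**Algorithm GPC.** There is one tree for each integer $j\in[b,\log^2n]$, with guess $a=j/\log n$. In each tree, a cell is fitted at most once.

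**1. Grow.** For each $j$, start from the root with $\nu=P$ and grow to the smallest level whose cost is at most $n_1$. Call the partition $\Pi_j$. Let $\hat f_j(x)$ and $t_j(x)$ be the estimate and the precision given by the leaf containing $x$. Set
$$A_j=\bigcap_{i\le j}\{|\hat f_i|\le b\,t_i\},\qquad \nu_j=P|_{A_j},\qquad \rho_j=\int t_j\,d\nu_j,\qquad \delta_j=e^{-3b}\rho_j.$$
Let $g^0(x)=\operatorname{sign}\hat f_i(x)$ for the smallest $i$ with $|\hat f_i(x)|>b\,t_i(x)$, when there is one.

The next objects are defined but not computed. Consider growing $\Pi_j$ to level $\lambda$ with $\nu=\nu_j$. Let $T_j(\lambda)$ be the cost. Let $g_{j,\lambda}$ equal the resulting classifier on $A_j$, and $g^0$ outside $A_j$.

**2. Probe.** For each $j$, draw $m$ points from the distribution $q_j=t_j\nu_j/\rho_j$, and write $\hat{\mathbb E}_j$ for the average over them. For each such point $x$:

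- in every tree, fit all the cells that contain $x$ and have a splittable parent;
- query $x$ itself $\lceil t_j(x)^{-2}\rceil$ times, and let $\bar Y(x)$ be the average label.

This reveals $g_{i,\lambda}(x)$ for all $i$ and $\lambda$. It also reveals
$$V_{j,\lambda}(x)=\frac{\lambda}{t_j(x)}\sum_{Q\ni x}\frac{c_Q}{\nu_j(Q)},$$
where the sum is over the split cells counted in $T_j(\lambda)$.

Let $\lambda_j$ be the smallest element of $\Lambda_j=\{2^{k+3}\delta_j/n:k=0,\dots,n\}$ for which
$$\hat T_j(\lambda):=\frac{\rho_j}{\lambda}\,\hat{\mathbb E}_j[V_{j,\lambda}]\le\frac{3n}8,$$
and put $g_j=g_{j,\lambda_j}$. For $i>j$, estimate $\mathcal E(g_i)-\mathcal E(g_j)$ by
$$\hat\Delta_{ij}=\rho_j\,\hat{\mathbb E}_j\Big[\frac{\bar Y\,(g_j-g_i)}{2t_j}\Big].$$

**3. Complete.** Start with $i$ equal to the largest index. Go through the other indices $j$ in decreasing order, and set $i\leftarrow j$ whenever $\hat\Delta_{ij}>\delta_j$. Finally, grow $\Pi_i$ to level $\lambda_i$ with $\nu=\nu_i$, and output $g_i$.

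If $\rho_j=0$, no point is drawn for $j$, and we set $\lambda_j=0$ and $\hat\Delta_{ij}=0$. If a step is undefined or would exceed the budget $n$, the algorithm outputs a constant classifier.

**Theorem 2.** *Let $(P,f)\in\mathcal P(\alpha,\beta)$ have complexity $(D,p)$ with $D>0$. There is a constant $C$, depending only on $(d,\alpha,\beta,L,c_0,D,H)$, such that for $n\ge C$ the output of GPC satisfies*
$$\mathcal E(\hat g)\le C\,\varepsilon_n(D,p)$$
*with probability at least $1-e^{-(\log n)^{4/3}}$. The same bound holds for $\mathbb E\,\mathcal E(\hat g)$.*

To apply this under strong density, we count the ambiguous cells.

**Theorem 3.** *If $\kappa\le d$, every problem in $\mathcal P_{SD}(\alpha,\beta)$ has complexity $(d-\kappa,p^*)$, with a constant depending only on $(d,\alpha,\beta,L,c_0,c_1)$.*

**Corollary.** *GPC matches Theorem 1, up to a constant, on every class $\mathcal P(\alpha,\beta)$ and on every class $\mathcal P_{SD}(\alpha,\beta)$ with $\kappa<d$.*

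The remaining case $\kappa=d$ is settled in Section 3.1.

### 2.4 Discussion

**What the algorithm needs to know.** GPC uses none of $\alpha,\beta,L,c_0,c_1,D$, and no bound on them. It uses $P$, whereas the algorithm of Locatelli et al. (2017) does not. If $P$ has a density between two positive constants, this knowledge is unnecessary. One can run GPC with the Lebesgue measure, since (M) and the excess risk then change only by constants.

**Where the logarithms went.** Earlier analyses lose a logarithm in a union bound over the cells. Here the weight in (1) makes an estimation error of size $zt_Q$ cost a factor $e^{O(z)}$ in that cell alone, and these factors average out. Earlier adaptive strategies lose further logarithms by dividing the budget. Here the divided budget only locates the region in which to probe, and the selected tree receives a constant fraction of all the labels.

**Comparison with existing results.** Our bounds remove the logarithmic gap in the first three rows of Table 1. In the last row they close a polynomial gap. The rate $n^{-\gamma(d-\beta)}$ is exact for $\beta\ge1$, and can be improved by a power of $n$ for $\beta<1$.

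Several ingredients have precedents.

- For constant fits, $-\log B_Q$ is essentially $\sqrt T\,|\hat f_Q|$ plus a label-free penalty, where $T$ is the number of labels in the fit. Sampling so as to equalize this statistic is the thresholding bandit rule of Locatelli, Gutzeit & Carpentier (2016). Tao et al. (2019) added a logarithmic penalty to handle an additive loss.
- Refining a tree by thresholding is standard in regression (Binev et al., 2005).
- The priority that $g^0$ gives to smaller guesses is the aggregation rule of Locatelli et al. (2017). The final scan is in the spirit of Lepski (1990).
- Estimating the size of a tree from random branches goes back to Knuth (1975). Backurs et al. (2020) estimate the error of a predictor by computing it only locally.
- The key step of Theorem 3 is a covering version of a result of Yomdin (1984) on almost polynomial functions. We prove the version we need.

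**Scope.** The constants are large and we have not tried to make GPC practical. Assumption (SD) is one-sided, as in Locatelli et al. (2017), and our lower bounds for the last three rows of Table 2 use marginals with atoms. If the density must also be bounded above, all the upper bounds remain valid and the second row remains sharp. We do not claim sharpness for the last three rows in that case.

## 3 Extensions to related settings

### 3.1 Decision boundaries of dimension zero

When $D=0$ a tree has so few branches that probing it is nearly as expensive as building it. This case includes the familiar example $d=\alpha=\beta=1$. On the other hand, the target precision is then $\sqrt{(\log n)^p/n}$ whatever $\alpha$ is, so the budget itself can choose the depth.

**Algorithm BE($\omega$)** (budgeted elimination). Let $s_i=2^i\sqrt{\omega/n}$ and $k_i=\lceil\sqrt i\,\rceil$. Let $I$ be the first index with $s_I\ge1$, and let $U_I=\mathcal X$. For $i=I,I-1,\dots,1$:

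1. Take the largest depth $l\le n$ at which at most $\omega2^i$ cells satisfy $P(Q\cap U_i)>0$.
2. Make a $k_i$-fit on each of these cells, with $m_i=\lfloor n/(2i^2k_i^d\,\omega2^i)\rfloor$ new labels per node.
3. In these cells, give the label $\operatorname{sign}\hat f_Q$ to the points of $U_i$ where $|\hat f_Q|>s_i/4$. The other points of $U_i$ in these cells form $U_{i-1}$.

Points that never receive a label get the label $1$. At most $\sum_in/(2i^2)<n$ queries are made.

A *duel* between two classifiers draws points from $P$ conditioned on their disagreement, queries each point once, and keeps the classifier with fewer errors. This is the usual disagreement-based comparison (Hanneke, 2011). If the disagreement has mass zero, either classifier is kept.

Let GPC$^+$ run GPC, BE($1$) and BE($\log n$), and choose among their outputs by two successive duels. Each of these five parts receives a fifth of the budget.

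**Theorem 4.** *Let $(P,f)\in\mathcal P(\alpha,\beta)$ have complexity $(D,p)$ with $D\ge0$. Then GPC$^+$ satisfies $\mathbb E\,\mathcal E(\hat g)\le C\varepsilon_n(D,p)$ for $n\ge C$, with $C$ depending on the same quantities as in Theorem 2. In particular, GPC$^+$ attains every rate in Table 2.*

### 3.2 Low-dimensional marginals

Suppose that the support of $P$ meets at most $H2^{ld'}$ cells of each depth $l$, as happens for a compact smooth submanifold of dimension $d'$. The problem then has complexity $(d',0)$. So GPC$^+$ has risk $O(n^{-\gamma(d')})$, without being told $d'$ and without any density assumption.

**Conclusion.** We have found the exact order of the minimax risk in nonparametric active classification, and shown that it can be reached without knowing the smoothness or the margin. Competing active learners cannot share their labels, but here they can be compared for much less than it costs to run them.

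## A Proofs

The positive constants $c,C$ depend only on the parameters of the class and may change from line to line. We assume that $n$ exceeds such a constant, and we write $\omega=(\log n)^p$.

We use two elementary facts. First, integrating (M) gives, for all $t>0$,
$$\int e^{-|f|/(2t)}\,dP\le Ct^\beta,\qquad\int|f|\,e^{-|f|/t}\,dP\le Ct^{1+\beta}.\tag{2}$$

Second, each one-dimensional Lagrange basis polynomial of a $k$-fit is bounded by $k^{k-1}$ on the cell. The interpolation operator thus has norm at most $k^{kd}$. It reproduces the Taylor polynomial of $f$ of degree $\min(k,\lceil\alpha\rceil)-1$. So on a cell $Q$ of side $h$,
$$\sup_Q|\hat f_Q-f|\le k^{kd}\big(Ch^{\min(k,\alpha)}+\zeta_Q\big),\tag{3}$$
where $\zeta_Q$ is the largest deviation of a node average from its mean.

### A.1 Proof of Theorem 1

**Step 0: Setting.** Let $(D,p)$ be $(d,0)$ or $(d-\kappa,p^*)$, according to the claim. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and vanishes outside $(-\frac12,\frac12)^d$. For a small dyadic $h$ and a small constant $\eta$, let
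$$t=\eta h^\alpha,\qquad\psi_z(x)=\psi\big((x-z)/h\big).$$

We will choose $P$, a function $f_0$, and a set $\mathcal Z$ of $M$ points that are $h$-separated in the sup norm. For $\sigma\in\{-1,1\}^{\mathcal Z}$, put
$$f_\sigma=f_0+t\sum_{z\in\mathcal Z}\sigma_z\psi_z.$$
The bumps have disjoint supports, so in each construction (H) and $|f_\sigma|\le1/2$ hold once $\eta$ is small. Besides (M), and (SD) where it is required, each construction has two properties:

- $M\ge c\,\omega h^{-D}$;
- there are disjoint sets $E_z$ of equal mass, with total mass $w\ge ct^\beta$, such that $f_\sigma=\sigma_zt$ on $E_z$.

Unless stated otherwise, $E_z=\{z\}$.

**Step 1: A change of measure.** We use Assouad's argument. Two labels with means $u,v\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(u-v)^2$. Flipping $\sigma_z$ therefore changes the law of the observations by a divergence of at most $6t^2\,\mathbb E_\sigma T_z$, where $T_z$ counts the queries in $\{\psi_z>0\}$.

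Since $\sum_zT_z\le n$, the inequalities of Pinsker and Jensen bound the total variation distance, averaged over $\sigma$ and $z$, by $\sqrt{3nt^2/M}$. Hence the risk averaged over $\sigma$ is at least
$$\frac{tw}2\Big(1-\sqrt{3nt^2/M}\Big).$$
Take the largest dyadic $h$ with $h^{2\alpha+D}\le c'\omega/n$, for a small constant $c'$. Then $12nt^2\le M$, and the risk is at least $ct^{1+\beta}\ge c\,\varepsilon_n(D,p)$.

**Step 2: Any marginal.** Let $f_0=\eta(x_1-\frac12)_+^\alpha$, and let $\mathcal Z$ be the centres of the cells of side $h$ in $\{x_1<\frac12\}$. Let $P$ spread mass $t^\beta$ uniformly over $\mathcal Z$ and put the rest on a point with $x_1=\frac34$. On the support, $|f_\sigma|$ equals $t$ with mass $t^\beta$ and is a positive constant otherwise. So (M) holds.

**Step 3: The case $\alpha\le1$ or $\alpha\beta<1$.** Here $\kappa=\alpha\beta\le d$. Let $P$ be uniform on the union of the cubes $E_z=z+[-\frac h4,\frac h4)^d$, over the centres $z$ of all cells of side $h$. Then (SD) holds with $c_1=1$.

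Let $R=h\lfloor h^{\alpha\beta/d-1}\rfloor$, and let $\mathcal Z$ be the centres in $[0,R)^d$. Set
$$f_0=\eta\sum_{i=1}^d(x_i-R)_+^\alpha+t\sum_{z\notin\mathcal Z}\psi_z,$$
where the last sum is over the remaining centres. Then $M\asymp h^{\alpha\beta-d}$ and $w=R^d\asymp t^\beta$. On the support, $|f_\sigma|\ge t$. For $t\le s\le1$,
$$P(|f_\sigma|\le s)\le2^d\big(R+(s/\eta)^{1/\alpha}\big)^d\le Cs^\beta.$$

**Step 4: The case $\alpha>1$ and $1/\alpha\le\beta\le1$.** Here $\kappa=1$. Let
$$P=(1-t^\beta)\,\mathrm{Leb}+t^\beta\,\mathrm{Unif}(\mathcal Z),$$
where $\mathcal Z$ will consist of zeros of $f_0$. Then (SD) holds, and it suffices to check (M) for the Lebesgue measure.

If $\alpha\beta>1$, take $f_0=\eta x_d$, and let $\mathcal Z$ be a grid of mesh $h$ on $\{x_d=0\}$. For small $h$ we have $\partial_df_\sigma\ge\eta/2$. So $\mathrm{Leb}(|f_\sigma|\le s)\le Cs\le Cs^\beta$ for $s\le1$.

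If $\alpha\beta=1$, take $f_0=\eta\,x_d^\alpha\sin(\pi\log_2x_d)$. Its $i$-th derivative is $O(\eta x_d^{\alpha-i})$, so it satisfies (H). Let $\mathcal Z$ be a grid of mesh $h$ on each hyperplane $\{x_d=\rho\}$ with $\rho$ dyadic and $\sqrt h\le\rho\le\frac12$. Then $M\asymp h^{1-d}\log(1/h)\asymp\omega h^{1-d}$.

For any dyadic $\rho$, consider the slab $|\log_2(x_d/\rho)|\le\frac12$. Its central part $|x_d-\rho|\le c\rho$ contains the bumps, if there are any. On this part $|\partial_df_\sigma|\ge c\rho^{\alpha-1}$, because bumps have slope $O(h^{\alpha-1})$ and occur only when $h/\rho\le\sqrt h$. On the rest of the slab, $|f_\sigma|\ge c\rho^\alpha$. Therefore
$$\mathrm{Leb}(|f_\sigma|\le s)\le C\sum_\rho\min(\rho,s\rho^{1-\alpha})\le Cs^{1/\alpha}=Cs^\beta.$$

**Step 5: The case $\alpha>1$ and $1<\beta\le d$.** Here $\kappa=\beta$. Take $f_0=\eta x_d$, write $h=2^{-l}$, and let $\theta=(d-\beta)/(d-1)$. Let $W$ be the set of numbers $\sum_{i=1}^le_i2^{-i}$ with $e_i\in\{0,1\}$, where $e_i=0$ unless $\lfloor\theta i\rfloor>\lfloor\theta(i-1)\rfloor$. Let $\mathcal Z=W^{d-1}\times\{0\}$. Then $M\asymp h^{\beta-d}$, and for every dyadic $\rho$ at most $\rho^{\beta-d}$ cells of side $\rho$ meet $\mathcal Z$.

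Spread mass $t^\beta$ uniformly over $\mathcal Z$. For every cell of side $\rho\ge4t/\eta$ that meets $\mathcal Z$, add an atom of mass $\rho^d$ at its centre. The atoms of scale $\rho$ have total mass at most $\rho^\beta$, and on them $f_\sigma\ge\eta\rho/2-t\ge\eta\rho/4$. The total mass lies in $[1,C]$. Normalizing gives a measure $P$ that satisfies (M).

To check (SD), consider a cell of side $\rho$ with positive mass, before normalization.

- If it meets $\mathcal Z$ and $\rho\ge4t/\eta$, it contains its own atom.
- If it meets $\mathcal Z$ and $\rho<4t/\eta$, its mass is at least $t^\beta/M\ge t^\beta h^{d-\beta}\ge t^d\ge c\rho^d$.
- If it misses $\mathcal Z$, it contains the atom of a larger cell. ∎

### A.2 Proof of Theorem 2

Write $\gamma=\gamma(D)$ and $\varepsilon_n=\varepsilon_n(D,p)$. Let $j^*=\lfloor\alpha\log n\rfloor$. For large $n$ this is one of the indices, and not the largest. We may imagine that the labels of every cell of every tree are drawn in advance and revealed on request.

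**Step 1: A favorable event.** Let $l_j$ be the first depth at which the cells of tree $j$ are not splittable. With $a=j/\log n$ we have $4^{l_ja}\le n$, so
$$l_j\le\frac{\log n}a\le(\log n)^{5/4}.$$
Let $Z_Q=\sup_Q|\hat f_Q-f|/t_Q$. These variables are independent. For $j\le j^*$ we have $a\le\alpha$, so (3) and Hoeffding's inequality give
$$\mathbb P(Z_Q>z)\le Ce^{-z^2/C}.\tag{4}$$

Let $\xi_1$ be the event that $Z_Q\le b$ for all $j\le j^*$ and all cells of tree $j$ of depth at most $l_j$. Its complement has probability at most
$$C\log^2n\cdot\exp\big(d(\log n)^{5/4}-(\log n)^{3/2}/C\big).$$
On $\xi_1$, for every $j\le j^*$,
$$g^0=\operatorname{sign}f\ \text{ outside }A_j,\qquad|f|\le2b\,t_j\ \text{ on }A_j.\tag{5}$$

**Step 2: One bound for the cost and the risk.** In Steps 2 and 3 we work in tree $j^*$. Define
$$r_Q=t_Q\int_Qe^{-|f|/t_Q}\,dP,$$
$$S(\lambda)=\sum_{Q\text{ splittable}}e^{3Z_Q}\min(r_Q,\lambda c_Q),\qquad S_\infty=\sum_{Q\in G_{l_{j^*}}}e^{3Z_Q}r_Q.$$

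Grow any partition of depth at most $l_{j^*}$ to any level $\lambda$, with any $\nu\le P$. We always have $\hat r_Q\le e^{Z_Q}r_Q$. A split cell has $\lambda c_Q<\hat r_Q$, and a splittable leaf has $\hat r_Q\le\lambda c_Q$. In both cases, the smaller of the two quantities is at most $e^{Z_Q}\min(r_Q,\lambda c_Q)$. Summing gives
$$\lambda\cdot\mathrm{cost}\le S(\lambda),\qquad\sum_{Q\text{ leaf}}e^{2Z_Q}\hat r_Q\le S(\lambda)+S_\infty.\tag{6}$$

Where $\hat f_Q$ and $f$ have different signs, both are at most $Z_Qt_Q$ in absolute value. So the excess risk under $\nu$ on a leaf $Q$ is at most $Z_Qe^{Z_Q}\hat r_Q\le e^{2Z_Q}\hat r_Q$. Hence
$$\text{the excess risk under }\nu\text{ is at most }S(\lambda)+S_\infty.\tag{7}$$
These inequalities hold for every realization of the labels. The partition, the level and $\nu$ may therefore depend on the data.

At depth $l_{j^*}$ we have $t_Q\le Cn_0^{-1/2}$. By (2), on $\xi_1$,
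$$S_\infty\le Ce^{3b}n_0^{-(1+\beta)/2}\le\varepsilon_n.\tag{8}$$
The last inequality uses $\gamma<(1+\beta)/2$, which holds because $D>0$.

**Step 3: The size of $S(\lambda)$.** Let $\tau_l=2^{-l\alpha}$. We have $0\le\alpha-a\le1/\log n$ and $l_{j^*}\le C\log n$. So a cell of depth $l\le l_{j^*}$ satisfies $\tau_l\le t_Q\le C\tau_l$ and $c_Q\le C\tau_l^{-2}$. Also $N_l\le C\omega2^{lD}$.

Fix such a depth $l$ and a number $z\ge1$. Consider the cells of depth $l$ with positive mass and $\inf_Q|f|\le zt_Q$. Let $l'\le l$ be the largest depth with $\tau_{l'}\ge\min(zt_Q,1)$. Each of these cells lies in an ambiguous cell of depth $l'$, and $2^{l-l'}\le Cz^{1/\alpha}$. So there are at most $Cz^{d/\alpha}\omega2^{lD}$ of them.

By (2), the other cells of depth $l$ satisfy $\sum r_Q\le Ce^{-z/2}\tau_l^{1+\beta}$. Thus
$$\sum_{Q\in G_l}\min(r_Q,\lambda c_Q)\le C\lambda\,\omega\,z^{d/\alpha}\,2^{l(2\alpha+D)}+Ce^{-z/2}\tau_l^{1+\beta}.$$
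By (2), the same sum is also at most $C\tau_l^{1+\beta}$.

Fix an integer $\bar l\ge0$. For $l<\bar l$, use the first bound with $z=1+4\alpha(1+\beta)(\bar l-l)$. For $l\ge\bar l$, use the second. Each resulting series decays geometrically away from $\bar l$, up to polynomial factors. Since (4) gives $\mathbb Ee^{3Z_Q}\le C$, we obtain
$$\mathbb E\,S(\lambda)\le C_1\big(\tau_{\bar l}^{1+\beta}+\lambda\,\omega\,2^{\bar l(2\alpha+D)}\big).$$

Let $u\in\{n_1,n/4\}$, and take the largest $\bar l$ with $C_1\omega2^{\bar l(2\alpha+D)}\le u/8$. Set
$$\lambda(u)=\frac{C_2}{u}\Big(\frac\omega u\Big)^\gamma$$
with $C_2\ge1$ large enough. Then $\mathbb E\,S(\lambda(u))\le u\lambda(u)/4$.

Replace each $Z_Q$ by $\min(Z_Q,b)$, which changes nothing on $\xi_1$. The terms of $S(\lambda(u))$ are then independent and lie in $[0,K]$, with $K=e^{3b}\lambda(u)n_0$. Such a sum, if its mean is at most $x/4$, exceeds $x$ with probability at most $e^{-x/(2K)}$, by Chernoff's bound. With $x=u\lambda(u)$ this is at most $\exp(-e^b)$.

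So there is an event $\xi_2$, of probability at least $1-2\exp(-e^b)$, such that on $\xi_1\cap\xi_2$,
$$S(\lambda(u))\le u\,\lambda(u)\qquad\text{for }u\in\{n_1,n/4\}.\tag{9}$$

**Step 4: Accuracy of the probes.** Condition on the labels of all the cells, and assume $\xi_1$. This fixes every $q_j$, $\Lambda_j$, $V_{j,\lambda}$ and $g_{j,\lambda}$. If $\rho_j=0$, then no cell of $\Pi_j$ is split and $g_i=g_j$ almost everywhere for $i>j$, so there is nothing to estimate. Assume $\rho_j>0$.

Every cell counted in $T_j(\lambda)$ satisfies $\lambda c_Q<\hat r_Q\le t_Q\nu_j(Q)$. In particular $\nu_j(Q)>0$. Also $t_Q\le t_j(x)$ for $x\in Q$. Hence, *for every $j$*, whether or not its guess is valid,
$$0\le V_{j,\lambda}\le l_j,\qquad\rho_j\int V_{j,\lambda}\,dq_j=\lambda\,T_j(\lambda).$$

Next let $j\le j^*$ and $i>j$. Since $A_i\subseteq A_j$, the classifiers $g_{i,\lambda'}$ and $g_{j,\lambda}$ agree outside $A_j$. So for a probe drawn from $q_j$, the variable
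$$\frac{\bar Y\,(g_{j,\lambda}-g_{i,\lambda'})}{2t_j}$$
has mean $\big(\mathcal E(g_{i,\lambda'})-\mathcal E(g_{j,\lambda})\big)/\rho_j$. By (5), it is the sum of a function of the probe bounded by $2b$ and a conditionally centred $1$-sub-Gaussian variable.

We have $m\ge e^{8b}$. So each empirical average of either kind is within $e^{-3b}$ of its mean, except with probability $2\exp(-e^b)$. There are at most $n^3$ choices of indices and levels. Hence, on an event $\xi_3$ of conditional probability at least $1-2n^3\exp(-e^b)$,
$$|\hat T_j(\lambda)-T_j(\lambda)|\le\frac{\delta_j}\lambda\le\frac n8\qquad\text{for all }j\text{ and }\lambda\in\Lambda_j,\tag{10}$$
$$\big|\hat\Delta_{ij}-\big(\mathcal E(g_i)-\mathcal E(g_j)\big)\big|\le\delta_j\qquad\text{for all }j\le j^*\text{ and }i>j.\tag{11}$$

From now on we work on $\xi_1\cap\xi_2\cap\xi_3$. For large $n$, its probability is at least $1-e^{-(\log n)^{4/3}}$.

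**Step 5: The budget is respected.** The first phase uses at most $n_1\log^2n=n/4$ labels.

The second phase has at most $m\log^2n$ probes, each using at most $(\log^4n+1)n_0$ labels. Their total is $O(ne^{-b}\log^6n)$, which is at most $n/4$.

Each $\lambda_j$ exists, because $V_{j,\lambda}\le l_j$ makes the largest element of $\Lambda_j$ pass the test. By (10), $T_j(\lambda_j)\le n/2$ for every $j$. So the third phase can be completed, whichever index is selected.

**Step 6: The candidate $j^*$ is good.** By (6) and (9), the level $\lambda(n_1)$ costs at most $n_1$. The first phase of tree $j^*$ therefore reaches a level no larger than $\lambda(n_1)$.

On $A_{j^*}$ we have $e^{-|\hat f_{j^*}|/t_{j^*}}\ge e^{-b}$. Applying (6) with $\nu=P$, and then (8) and (9), gives
$$\rho_{j^*}\le e^b\sum_{Q\in\Pi_{j^*}}\hat r_Q\le e^b\big(C_2(\omega/n_1)^\gamma+\varepsilon_n\big)\le e^{2b}\varepsilon_n.$$
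Thus $\delta_{j^*}\le e^{-b}\varepsilon_n$, and the smallest element of $\Lambda_{j^*}$ is below $\lambda(n/4)$.

By (6) and (9), every level $\lambda\ge\lambda(n/4)$ has $T_{j^*}(\lambda)\le n/4$. By (10), every such level in $\Lambda_{j^*}$ passes the test. Consecutive levels differ by a factor $2$, so $\lambda_{j^*}\le2\lambda(n/4)$.

By (5), $g_{j^*}$ makes no error outside $A_{j^*}$. The function $S$ is nondecreasing and satisfies $S(2\lambda)\le2S(\lambda)$. So (7), (8) and (9) give
$$\mathcal E(g_{j^*})\le2S(\lambda(n/4))+S_\infty\le C\varepsilon_n.$$

**Step 7: Conclusion.** Consider the scan just after it has treated $j^*$. Either the current index is $i=j^*$, or $\hat\Delta_{ij^*}\le\delta_{j^*}$. In both cases, by (11),
$$\mathcal E(g_i)\le\mathcal E(g_{j^*})+2\delta_{j^*}\le C\varepsilon_n.$$
Every later comparison is with an index $j<j^*$, to which (11) applies. So every later replacement lowers the excess risk. This proves the bound in probability. The bound in expectation follows because $\mathcal E\le1$. ∎

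### A.3 Proof of Theorem 3

**Step 1: The case $\alpha\le1$ or $\beta\ge1$.** Here $\kappa=\min(\alpha,1)\beta$. Throughout an ambiguous cell of depth $l$ we have $|f|\le C2^{-l\min(\alpha,1)}$. So (SD) and (M) give $c_12^{-ld}N_l\le C2^{-l\kappa}$, as required.

From now on $\alpha>1$ and $\beta<1$. Let $k=\lceil\alpha\rceil-1\ge1$.

**Step 2: A one-dimensional estimate.** Let $1\le j\le k$. Let $\phi$ be a $C^j$ function on a bounded interval, with $0<\sup|\phi^{(j)}|\le C\inf|\phi^{(j)}|$. Let $W$ consist of the endpoints and the zeros of $\phi,\dots,\phi^{(j-1)}$. By Rolle's theorem, $|W|\le j^2+2$. Write $r(y)$ for the distance from $y$ to $W$. We claim that
$$|\phi'(y)|\le C\,|\phi(y)|/r(y)\qquad\text{for }y\notin W.\tag{12}$$

We go down through $i=j-1,\dots,0$. Suppose that, for each $y\notin W$, the values of $|\phi^{(i+1)}|$ within distance $r(y)/2$ of $y$ are comparable up to a constant factor. This holds for $i=j-1$.

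On that neighbourhood, neither $\phi^{(i+1)}$ nor $\phi^{(i)}$ vanishes. Moving in the direction in which $|\phi^{(i)}|$ decreases gives
$$|\phi^{(i)}(y)|\ge c\,r(y)\,|\phi^{(i+1)}(y)|.$$
So the derivative of $\log|\phi^{(i)}|$ is bounded by $C/r$ in absolute value, which yields the same comparability for $\phi^{(i)}$. The case $i=0$ of the display is (12).

**Step 3: Cells on which $f$ is large.** We show that there is a constant $K\ge1$ with the following property:

> If $R\in G_i$ and $\sup_R|f|>K2^{-i\alpha}$, then for every $l\ge i$ the cell $R$ contains at most $C2^{(l-i)(d-1)}$ ambiguous cells of depth $l$.

Rescale $R$ to the unit cube and multiply $f$ by $2^{i\alpha}$. The resulting function $F$ has $\sup|F|>K$, and its derivatives of order $k$ are still Hölder with constant $L$. With $\delta=2^{i-l}$, an ambiguous cell becomes a cube of side $\delta$ on which $\inf|F|\le\delta^\alpha$.

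Let $\pi_0,\dots,\pi_k$ be the homogeneous parts of the Taylor polynomial of $F$ at $0$. Let $\|\pi_j\|$ be the maximum of $|\pi_j|$ on the unit sphere. The Taylor remainder and its derivatives up to order $k$ are bounded by $C$.

Let $A$ be a large constant. The constants $c,C$ in this step do not depend on it. Choose $j$ maximizing $A^j\|\pi_j\|$, and set $M=\|\pi_j\|$. The parts of degree above $j$ have norm at most $M/A$. Also $M\ge A^{-k}\max_{j'}\|\pi_{j'}\|\ge A$, provided $K$ is large in terms of $A$. So for every unit vector $v$, on the whole cube,
$$\big|\partial_v^jF-j!\,\pi_j(v)\big|\le CM/A.$$
If $j=0$, then $|F|\ge M/2>1$ and there is no ambiguous cell. Assume $j\ge1$.

A nonzero homogeneous polynomial is nonzero at every vector of almost every orthonormal basis. By compactness of the set of such polynomials with norm one, there is an orthonormal basis $v_1,\dots,v_d$ with $|\pi_j(v_s)|\ge cM$ for all $s$. For large $A$, Step 2 therefore applies to $F$ on every line parallel to one of these vectors.

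For a constant $C'$, consider the set
$$E=\{x:\nabla F(x)\ne0,\ |F(x)|\le C'\delta\,|\nabla F(x)|\}.$$
At a point of $E$, some $s$ satisfies $|\partial_{v_s}F|\ge|\nabla F|/\sqrt d$. By (12), this point is within $C\delta$ of the set $W$ of its line in direction $v_s$. Fubini's theorem gives $\mathrm{Leb}(E)\le C\delta$.

Now let $Q$ be an ambiguous cube of side $\delta$. Let $\pi$ be the Taylor polynomial of degree $k$ of $F$ at a point of $Q$, and let $\mu=\sup_Q|\nabla\pi|$. At that point $|\partial^j_{v_1}\pi|\ge cM$. Equivalence of norms on polynomials gives
$$\mu\ge cM\delta^{j-1}\ge cA\,\delta^{\alpha-1}.$$
On $Q$ we also have $|\nabla F-\nabla\pi|\le C\delta^{\alpha-1}$. For large $A$ it follows that, on $Q$,
$$|\nabla F-\nabla\pi|\le\mu/4,\qquad|F|\le\delta^\alpha+2\sqrt d\,\delta\mu\le C\delta\mu.$$
By equivalence of norms again, $|\nabla\pi|\ge\mu/2$ on a fixed fraction of $Q$. That fraction lies in $E$ for a suitable $C'$. So there are at most $C\delta/\delta^d$ ambiguous cubes, which proves the property.

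**Step 4: Conclusion.** Call $R\in G_i$ *flat* if $P(R)>0$ and $\sup_R|f|\le K2^{-i\alpha}$. By (SD) and (M), there are at most $C2^{i(d-\alpha\beta)}$ flat cells of depth $i$.

The root is flat, and all ancestors of an ambiguous cell have positive mass. So an ambiguous cell is either flat, or contained in a cell that has a flat parent and to which Step 3 applies. Therefore
$$N_l\le C\sum_{i=0}^l2^{i(d-\alpha\beta)}\,2^{(l-i)(d-1)}=C\,2^{l(d-1)}\sum_{i=0}^l2^{i(1-\alpha\beta)}.$$
This is $O(2^{l(d-\alpha\beta)})$ if $\alpha\beta<1$, $O((1+l)2^{l(d-1)})$ if $\alpha\beta=1$, and $O(2^{l(d-1)})$ if $\alpha\beta>1$. ∎

### A.4 Proof of Theorem 4

Dividing the budget by five affects only the constants, so we analyse each part with budget $n$. Steps 1 to 3 show that if $D=0$, then BE($\omega$) with $\omega=(\log n)^p$ has expected excess risk at most $C(\omega/n)^{(1+\beta)/2}=C\varepsilon_n(0,p)$.

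**Step 1: The error of a fit.** At stage $i$, split the bound (3) into a bias term and a noise term $k_i^{k_id}\zeta_Q$. We have
$$k_i^{k_id}=2^{o(i)},\qquad m_is_i^2\ge\frac{2^i}{4i^2k_i^d}.$$
By Hoeffding's inequality there is a constant $i_0$ such that, for $i\ge i_0$ and $y\ge1$, conditionally on the earlier stages,
$$\mathbb P\big(\text{the noise term of }Q\text{ exceeds }y\,s_i/8\big)\le\exp(-y\,2^{i/2}).\tag{13}$$
A cell *fails* if its noise term exceeds $s_i/8$. By Markov's inequality, more than $\omega$ cells fail at stage $i$ with probability at most $2^i\exp(-2^{i/2})$.

Let $u_i$ be the largest depth with $2^{-u_i\alpha}\ge\min(s_i,1)$, and let $v_i=u_i+\lfloor i/(2d)\rfloor$. Note that $v_i\le C\log n\le n$ and $v_{i-1}\le v_i+C$. Call stage $i$ *fine* if the depth it uses is at least $v_i$.

After enlarging $i_0$, we have $k_i\ge\alpha$ for $i\ge i_0$. The bias at a fine stage $i\ge i_0$ is then at most
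$$C\,k_i^{k_id}\,s_i\,2^{-\alpha i/(2d)}\le s_i/8.$$

**Step 2: The stages stay fine.** Stage $I$ is fine, because $u_I=0$ and there are at most $2^{I/2}$ cells of depth $v_I$.

Suppose that stage $i>i_0$ is fine and has at most $\omega$ failed cells. Outside these cells, $|f|\le s_i/2=s_{i-1}$ on $U_{i-1}$. So a cell of depth $v_{i-1}$ with $P(Q\cap U_{i-1})>0$ either meets a failed cell or lies in an ambiguous cell of depth $u_{i-1}$. The number of such cells is at most
$$C\omega+C\omega2^{i/2}\le\omega2^{i-1},$$
after enlarging $i_0$ again. Hence stage $i-1$ is fine.

**Step 3: The risk of BE($\omega$).** Let $i^*$ be the largest $i>i_0$ at which more than $\omega$ cells fail, or $i^*=i_0$ if there is none. By Step 2, all stages $i\ge i^*$ are fine.

Outside a $P$-null set, a point $x$ is misclassified only if, at some fine stage $i\ge i_0$, one of the following happens:

- (a) $x$ receives the wrong label;
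- (b) $i=i^*$ and $x\in U_{i-1}$.

Suppose first that $|f(x)|\le s_i$. Event (a) requires the cell of $x$ to fail. For $i>i_0$, event (b) requires more than $\omega$ failures.

Suppose next that $|f(x)|>s_i$. Then either event forces the noise term of the cell of $x$ to be at least $|f(x)|-3s_i/8>|f(x)|/2$.

In both cases, by (13), the probability that stage $i$ is fine and (a) or (b) occurs is at most
$$C\,2^i\exp(-2^{i/2})\exp(-|f(x)|/s_i),$$
where the constant also covers $i=i_0$. Integrating with (2),
$$\mathbb E\,\mathcal E\le C\sum_i2^i\exp(-2^{i/2})\,s_i^{1+\beta}\le C(\omega/n)^{(1+\beta)/2}.$$

**Step 4: The duels.** Consider two classifiers with $\Delta=\mathcal E(g')-\mathcal E(g)\ge0$. We claim that the winner of their duel has expected excess risk at most
$$2\mathcal E(g)+Cn^{-(1+\beta)/2}.$$
This is clear if $\Delta\le\mathcal E(g)$. Otherwise, let $s=\Delta^{1/(1+\beta)}$. By (M) and Markov's inequality,
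$$P(g\ne g')\le c_0s^\beta+\frac{\mathcal E(g)+\mathcal E(g')}s\le(c_0+3)s^\beta.$$
For a point $X$ of the duel with label $Y$, the mean of $Yg(X)$ is $\Delta/P(g\ne g')\ge s/(c_0+3)$. By Hoeffding's inequality, $g'$ wins with probability at most $e^{-ns^2/C}$. The claim follows from $s^{1+\beta}e^{-ns^2/C}\le Cn^{-(1+\beta)/2}$.

**Step 5: Conclusion.** One of the three competing classifiers has expected excess risk at most $C\varepsilon_n(D,p)$. This is Theorem 2 if $D>0$, and Step 3 if $D=0$. Since $n^{-(1+\beta)/2}\le\varepsilon_n(D,p)$, two applications of Step 4 give the bound for GPC$^+$. The statement about Table 2 follows from Theorem 3 and from the fact that every problem has complexity $(d,0)$. ∎
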